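# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF THE DAI–YUAN CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Yuan proved that their conjugate gradient method, with the standard Wolfe line search, either stops at a stationary point or gives $\liminf\|g_k\|=0$, provided the objective function is bounded below and has a Lipschitz continuous gradient near the initial level set. This note gives a simpler proof under the same assumptions. If the gradients stay away from zero, then the suitably normalized search directions are bounded, and this is incompatible with the curvature condition. Neither the Zoutendijk condition nor a comparison with the harmonic series is needed.

**Key words.** unconstrained optimization, Dai–Yuan method, Wolfe conditions, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

Let $f$ be a smooth function on $\Re^n$ with gradient $g$. A conjugate gradient method seeks a minimizer of $f$ through the iteration

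$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_1=-g_1. \tag{1.1}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. The Dai–Yuan (DY) method [2] takes

$$\beta_k=\|g_{k+1}\|^2/d_k^Ty_k \tag{1.2}$$

and accepts any steplength $\alpha_k>0$ that meets the standard Wolfe conditions

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k>\sigma g_k^Td_k, \tag{1.4}$$

with constants $0<\delta<\sigma<1$.

Earlier convergence results for such methods, for example that of Al-Baali [1] for the Fletcher–Reeves method, usually relied on an exact line search or on the strong Wolfe conditions; see the survey of Hager and Zhang [3]. Dai and Yuan [2, Theorem 3.3] showed that (1.3) and (1.4) suffice for the choice (1.2), when $f$ is bounded below and $g$ is Lipschitz continuous near the initial level set. After establishing descent, they derive the condition of Zoutendijk [9] and Wolfe [8],

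$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty. \tag{1.5}$$

They then show that, if the gradients stay away from zero, the terms of this series are at least a constant times $1/k$. The extensions by Iiduka [4] to fixed point problems and by Sato [7] to manifolds are modeled on this argument. The recent analysis of Lucambio Pérez and Prudente [5] for vector optimization also ends with (1.5) and the harmonic series. We know of no simpler proof of the theorem than the one in [2].

In this note, the same theorem is proved from a single inequality, (3.4) below, without (1.5). The proof relies on no outside result. Its relation to earlier work, especially [2], [5], and [6], is described in section 4.

## 2. Normalized form of the method.

The method under study is the following.

ALGORITHM 2.1 (The DY method [2]).

*Step* 1. *Choose* $x_1\in\Re^n$ *and set* $d_1=-g_1$, $k=1$. *Stop if* $g_1=0$.

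*Step* 2. *Take any* $\alpha_k>0$ *for which* (1.3) *and* (1.4) *hold, and set* $x_{k+1}=x_k+\alpha_kd_k$. *Stop if* $g_{k+1}=0$.

*Step* 3. *Form* $d_{k+1}$ *from* (1.1) *and* (1.2), *increase* $k$ *by one, and return to Step* 2.

Whenever $g_k^Td_k<0$, we rescale the direction so that $f$ has slope $-1$ along it. Define

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad t_k=-\alpha_kg_k^Td_k>0,\qquad r_k=y_k^Tu_k. \tag{2.1}$$

Then $g_k^Tu_k=-1$ and $x_{k+1}-x_k=t_ku_k$, and the two Wolfe conditions read

$$f_k-f_{k+1}\ge\delta t_k,\qquad r_k>1-\sigma. \tag{2.2}$$

LEMMA 2.2. *Every direction generated by Algorithm* 2.1 *satisfies* $g_k^Td_k<0$, *and, whenever* $g_{k+1}\ne0$,

$$u_{k+1}=u_k-\lambda_kg_{k+1},\qquad\text{where }\lambda_k=r_k/\|g_{k+1}\|^2. \tag{2.3}$$

*Proof.* We use induction, starting from $g_1^Td_1=-\|g_1\|^2<0$. Let $g_k^Td_k<0$ and $g_{k+1}\neq0$. By (2.2), $r_k>0$, so $\lambda_k>0$ and (1.2) is well defined. Since $\beta_kd_k=u_k/\lambda_k$, we have

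$$\lambda_kd_{k+1}=u_k-\lambda_kg_{k+1}.$$

The inner product of the right-hand side with $g_{k+1}$ is $g_{k+1}^Tu_k-r_k=g_k^Tu_k=-1$. Hence $g_{k+1}^Td_{k+1}=-1/\lambda_k<0$, and the left-hand side is $u_{k+1}$. $\square$

## 3. Convergence of the method.

The hypotheses on $f$ are exactly those of [2].

*Assumption* 3.1. The function $f$ is bounded below on $\Re^n$. On some neighborhood $\mathcal N$ of the level set $\mathcal L=\{x: f(x)\le f(x_1)\}$, it is continuously differentiable and satisfies, for a constant $L>0$,

$$\|g(x)-g(z)\|\le L\|x-z\|\quad\text{for all }x,z\in\mathcal N. \tag{3.1}$$

THEOREM 3.2 (Dai and Yuan [2]). *Under Assumption* 3.1, *either Algorithm* 2.1 *stops at a stationary point, or*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* Suppose that neither alternative holds, so that $\|g_k\|\ge\gamma$ for all $k$ and some $\gamma>0$. By (2.2), all iterates lie in $\mathcal L$, and $\sum_kt_k<\infty$ because $f$ is bounded below. By (3.1),

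$$r_k\le\|y_k\|\,\|u_k\|\le Lt_k\|u_k\|^2. \tag{3.3}$$

From (2.3) and $g_{k+1}^Tu_{k+1}=-1$ we get $\|u_k\|^2=\|u_{k+1}+\lambda_kg_{k+1}\|^2\ge\|u_{k+1}\|^2-2\lambda_k$. Since $\lambda_k\le r_k/\gamma^2$, it follows from (3.3) that

$$\|u_{k+1}\|^2\le\left(1+\frac{2L}{\gamma^2}\,t_k\right)\|u_k\|^2. \tag{3.4}$$

Thus $\|u_k\|^2\le\|u_1\|^2\exp\bigl(2L\gamma^{-2}\sum_jt_j\bigr)$, so the sequence $\{u_k\}$ is bounded. As $t_k\to0$, (3.3) now forces $r_k\to0$, which contradicts $r_k>1-\sigma$. $\square$

## 4. Discussion.

Several ingredients above are already in [2]. Lemma 2.2 is a vector form of the identity $g_{k+1}^Td_{k+1}=\beta_kg_k^Td_k$ found there. The quantity $\|u_k\|^2$ is the one that Dai and Yuan estimate, also by squaring the recurrence for the directions, and (3.3) is the usual consequence of Lipschitz continuity.

The difference lies in how the cross term $2\lambda_k$ is treated. In [2] it is absorbed by completing a square, which gives

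$$\|u_{k+1}\|^2\le\|u_k\|^2+1/\|g_{k+1}\|^2. \tag{4.1}$$

This allows $\|u_k\|^2$ to grow linearly, and the growth must then be set against the separate estimate (1.5). Here (3.3) shows that the cross term is a summable fraction of $\|u_k\|^2$, so there is no growth to measure. The Zoutendijk lemma, the completed square, the linear bound, and the harmonic series all drop out. The only fact needed in their place is $1+s\le e^s$.

Two related ideas should also be credited. First, (2.3) says that $u_{k+1}$ is the point nearest to $u_k$ on the hyperplane $\{u: g_{k+1}^Tu=-1\}$. Neumaier, Kimiaei, and Azmi [6] generate directions by this kind of rule, in a method with restarts and a different line search. Second, Lucambio Pérez and Prudente [5, Lemma 4.2 and Theorem 4.3] bound a cross term by the decrease of the objective, and so obtain a convergent product like the one arising from (3.4). Their recurrence keeps an additive term, and hence still leads to linear growth and an appeal to (1.5). Their Theorem 4.3 also requires sufficient descent, which the DY method does not guarantee under (1.3) and (1.4). What the present proof adds is the purely multiplicative bound (3.4) and the direct contradiction with the curvature condition.

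Until its last sentence, the proof of Theorem 3.2 uses (1.4) only to ensure $r_k>0$. This gives a stronger statement with no further work. Keep Assumption 3.1 and a fixed $\delta$, and replace $\sigma$ at iteration $k$ by some $\sigma_k\in(\delta,1)$. If the gradients stay away from zero, then (3.3) and the boundedness of $\{u_k\}$ give $\sum_k(1-\sigma_k)\le\sum_kr_k<\infty$. The theorem therefore remains true whenever

$$\sum_{k\ge1}(1-\sigma_k)=\infty. \tag{4.2}$$

The argument through (4.1), applied unchanged, needs the stronger condition $\sum_k(1-\sigma_k)/k=\infty$.

Condition (4.2) cannot be weakened. Take $n=1$, $f(x)=x^2/2$, and $x_1=1$. While $x_k>0$, Lemma 2.2 gives $d_k<0$, so we may choose $\alpha_k>0$ with $x_{k+1}=\sigma_k^2x_k$. These steps satisfy both line search conditions, because

$$\frac{f_k-f_{k+1}}{t_k}=\frac{1+\sigma_k^2}{2}\ge\sigma_k>\delta,\qquad r_k=1-\sigma_k^2>1-\sigma_k.$$

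If (4.2) fails, then $g_k$ tends to $\prod_j\sigma_j^2>0$.
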